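# Lifting the Curse of Depth from Norm-Bounded Kolmogorov Arnold and ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In any dimension, a ReLU network with one hidden layer and path norm 1 can be approximated to accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ neurons. For $H$ hidden layers, the known width-independent bound has order $\varepsilon^{-2H}$ (E and Wojtowytsch, 2020). We show that this curse of depth is not intrinsic. At every fixed depth, $\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon)$ non-zero parameters suffice, and the exponent 2 is optimal. Moreover, $2^{O(\log^3(1/\varepsilon))}$ parameters in $O(\log^2(1/\varepsilon))$ layers suffice whatever the depth, width and input dimension of the original network. We deduce an agnostic learning algorithm whose running time does not depend on depth or width. The proofs pass from ReLU networks to Kolmogorov Arnold Networks (KANs) and back.

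## 1 INTRODUCTION

A large network with small weights should behave like a small network. For one hidden layer, this is the theorem of Maurey, Jones and Barron: a network of path norm $V$ is within $\varepsilon$, in $L^2$, of a network with $O((V/\varepsilon)^2)$ neurons (Barron, 1993). Neither the original width nor the input dimension enters the bound.

E and Wojtowytsch (2020) extended the theorem to $H$ hidden layers, at a cost of about $(HV/\varepsilon)^{2H}$ neurons. Learning algorithms for norm-bounded networks deteriorate in a similar way: the logarithm of the running time grows like $(V/\varepsilon)^{\Theta(H)}$ (Goel et al., 2017). To our knowledge, two questions have remained open. Must the exponent grow with the depth? Is there any bound on the size that does not involve the depth?

We answer both questions. Write $\alpha=V/\varepsilon\ge2$.

- At every fixed depth, $\alpha^2\,\mathrm{polylog}(\alpha)$ non-zero parameters suffice, and $\Omega(\alpha^2)$ can be necessary (Section 4).
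- At arbitrary depth, $2^{O(\log^3\alpha)}$ non-zero parameters in $O(\log^2\alpha)$ layers suffice (Section 5). This is our main result.
- Norm-bounded networks of arbitrary depth and width on the Euclidean ball of $\mathbb R^d$ can be learned agnostically in time $d\cdot F(\alpha)$, for an explicit function $F$ (Section 6).

We build on the conversion between ReLU networks and piecewise linear KANs of Schoots et al. (2025). Once a network is written as a KAN, its activation functions can be smoothed, split and differentiated without leaving the model class, and their linear parts can be merged into the next layer. The result is then converted back, at a cost proportional to its number of segments.

In what follows, $C$ and the constants in $O(\cdot)$ are absolute, $\log$ has base 2, and $0<\varepsilon\le 1/2$.

## 2 RELATED WORKS

The path norm was studied as a capacity measure by Neyshabur et al. (2015). For the associated function spaces, see E and Wojtowytsch (2020), the survey of E et al. (2020), and Nakhleh and Nowak (2026). Barron and Klusowski (2018, 2019) sparsify deep networks by sampling paths. Their rate has the Monte Carlo exponent, but it includes a factor for the depth and a factor that can grow with the widths.

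Golowich et al. (2018) obtain depth-independent generalization bounds under Schatten norm constraints by replacing part of a network with a univariate function. Huster et al. (2018) and Zhang et al. (2022) prove depth-independent limitations of networks with $\ell_\infty$ operator norm constraints. These results do not provide small approximating networks. The choice of norm matters: networks with spectral norms at most 1 approximate every 1-Lipschitz function (Goujon, 2026; Murari et al., 2026), so no dimension-free compression is possible for them.

Zhang et al. (2016) and Goel et al. (2017) learn norm-bounded networks of constant depth with polynomial kernels. We use their kernel method with a better bound on the degree.

Several of our tools come from elsewhere. Section 4 adapts multilevel Monte Carlo (Giles, 2008), in the recursive form used for nested expectations by Syed and Wang (2023). A related telescoping estimator for two-layer networks appears in Daniely and Granot (2024). Section 5 follows a smoothing path with Newton steps, as in Chen and Mangasarian (1996), using a self-concordance inequality of the type in Bach (2010). Newton's method has been used to evaluate deep networks in parallel (Danieli et al., 2023), and Grill et al. (2019) linearize smoothed Bellman equations along sampled paths. The closest depth-independent statement we know concerns optimal stopping, where Goldberg and Chen (2018) use a number of samples exponential in a power of $1/\varepsilon$.

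## 3 BACKGROUND

In this section we fix notation, state the conversion, and put networks in a normal form. Inputs lie in $[-1,1]^d$.

**Definition 1.** A **KAN** with $L$ layers (Liu et al., 2024) has nodes in layers $0,\dots,L$. Layer 0 holds the inputs $x_i$, and layer $L$ holds one output node $o$. A non-input node $v$ computes
$$f_v=\sum_u\psi_{vu}(f_u),$$
where $u$ ranges over the previous layer and each activation function $\psi_{vu}:\mathbb R\to\mathbb R$ is Lipschitz. Set $V_u=1$ at the inputs and $V_v=\sum_u\operatorname{Lip}(\psi_{vu})V_u$ elsewhere. The **path norm** is $V_o$.

The **size** of a piecewise linear KAN is the total number of segments of its non-zero activation functions. The size of a ReLU network is its number of non-zero weights and biases.

**Lemma 1** (after Schoots et al., 2025).

(a) *A ReLU network with $L-1$ hidden layers is a KAN with $L$ layers. Its path norm is the sum, over input-output paths, of the product of the absolute weights.*

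(b) *A piecewise linear KAN with $L$ layers and size $S$ is a ReLU network with $2L-1$ hidden layers and size $O(S)$.*

*Proof.* For (a), take the pre-activations as nodes. An edge of weight $w$ carries $wt$ in the first layer and $w\operatorname{ReLU}(t)$ in later layers. Add each bias to one incoming edge.

For (b), a function with breakpoints $b_1<\dots<b_{k-1}$ and slopes $a_1,\dots,a_k$ has the form
$$c+a_1\big(\operatorname{ReLU}(t)-\operatorname{ReLU}(-t)\big)+\sum_{i<k}(a_{i+1}-a_i)\operatorname{ReLU}(t-b_i).$$
Use one hidden layer for these units. Use another to store each node value $t$ as the pair $\operatorname{ReLU}(\pm t)$. Each segment then costs $O(1)$ parameters. ∎

Biases do not count towards our path norm, so our bounds also hold for definitions that include them.

**Definition 2.** A KAN is **normalized** if its node values satisfy
$$Y_v=\sum_uP(v,u)\,\phi_{vu}(Y_u),$$
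where each $P(v,\cdot)$ is a probability vector and each $\phi_{vu}$ is 1-Lipschitz with $\phi_{vu}(0)=0$. A **random path** from $v$ starts at $v_0=v$ and draws $v_t\sim P(v_{t-1},\cdot)$ until it reaches an input.

By induction, a normalized KAN has $Y_v(0)=0$ and $|Y_v|\le1$ at every node.

**Lemma 2.** *A KAN $f$ of path norm $V>0$ equals $f(0)+VY_o$ for a normalized KAN with the same number of layers.*

*Proof.* Edges with $\operatorname{Lip}(\psi_{vu})V_u=0$ do not contribute to $f_v-f_v(0)$. Discard them, together with all nodes that have $V_v=0$. Then set
$$Y_v=\frac{f_v-f_v(0)}{V_v},\qquad P(v,u)=\frac{\operatorname{Lip}(\psi_{vu})V_u}{V_v},\qquad \phi_{vu}(t)=\frac{\psi_{vu}(f_u(0)+V_ut)-\psi_{vu}(f_u(0))}{\operatorname{Lip}(\psi_{vu})V_u}.\qquad∎$$

We state the approximation results for path norm at most 1, and prove them for normalized KANs. For path norm $V$, replace $\varepsilon$ by $\varepsilon/V$.

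**Definition 3.** A random function $Z$ is an **$\varepsilon$-estimator** of $f$ if $\mathbb E|Z(x)-f(x)|^2\le\varepsilon^2$ for every $x\in[-1,1]^d$.

Our bounds on the size and depth of an estimator hold for every realization. By Fubini's theorem, for every probability measure $\mu$ on the cube, some realization is within $\varepsilon$ of $f$ in $L^2(\mu)$. No bound depends on the widths, so this conclusion extends, with error $2\varepsilon$, to $L^2(\mu)$ limits of networks. In particular it covers infinitely wide networks.

## 4 COMPRESSING NETWORKS OF A GIVEN DEPTH

In this section we determine the approximation exponent at every fixed depth.

### 4.1 Every Depth Has the Monte Carlo Rate

Sampling $\varepsilon^{-2}$ incoming edges at every node multiplies the size by $\varepsilon^{-2}$ per layer. We instead evaluate many sampled edges crudely and only a few precisely.

**Theorem 1.** *Let $f$ be a KAN with $L$ layers and path norm at most 1, and let $0<\gamma\le1$. Then $f$ has an $\varepsilon$-estimator that is a ReLU network with at most $2L-1$ hidden layers and size at most*
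$$(C/\gamma^2)^L\,\varepsilon^{-2-\gamma}.$$
*If $f$ is a ReLU network, the estimator can have the same depth as $f$.*

The choice $\gamma=1/\log(1/\varepsilon)$ gives size $2\,(C\log^2(1/\varepsilon))^L\,\varepsilon^{-2}$.

*Proof.* Let $\theta=2^{\gamma/2}$, let $h=\sum_{k\ge0}\theta^{-k}\le4/\gamma$, and let $m_k=\lceil12h(4\theta)^k\rceil$. For $i\ge1$, let $\phi^{(i)}$ be the linear interpolant of $\phi$ at the multiples of $2^{-i}$ in $[-1,1]$, extended by constants. It is 1-Lipschitz, has at most $4\cdot2^i$ segments, and is within $2^{-i-1}$ of $\phi$ on $[-1,1]$.

*Construction.* By induction on the layer, we build a $2^{-j}$-estimator $Z_{v,j}$ of $Y_v$ for every $j\ge1$. An input is its own estimator. For any other node $v$, put
$$T_{vu,0}=0,\qquad T_{vu,i}=\phi_{vu}^{(i)}(Z_{u,i})\quad(i\ge1).$$
To sample $D_{v,i}$, draw one $u\sim P(v,\cdot)$ and return $T_{vu,i}-T_{vu,i-1}$, using fresh estimators of $Y_u$. Define
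$$Z_{v,j}=\sum_{i=1}^{j+1}\big(\text{mean of }m_{j+1-i}\text{ copies of }D_{v,i}\big),$$
with all copies independent.

*Error.* Fix $x$. For every $i\ge0$, the root mean square distance from $T_{vu,i}$ to $\phi_{vu}(Y_u)$ is at most $\frac32\,2^{-i}$. Hence $\mathbb E D_{v,i}^2\le\frac{81}4\,4^{-i}$.

The expectations telescope to $\mathbb EZ_{v,j}=\sum_uP(v,u)\,\mathbb ET_{vu,j+1}$, so the squared bias is at most $\frac9{16}4^{-j}$. The variance is at most
$$\sum_{i=1}^{j+1}\frac{81}{4}\cdot\frac{4^{-i}}{12h(4\theta)^{j+1-i}}\le\frac{27}{64}\,4^{-j}.$$
The two bounds sum to less than $4^{-j}$.

*Size.* Let $\rho=4\theta^2=2^{2+\gamma}\le8$. Suppose that the estimators $Z_{u,i}$ in layer $\ell-1$ are piecewise linear KANs of size at most $K_{\ell-1}\rho^i$, where $K_0=0$. Then $Z_{v,j}$ in layer $\ell$ has size at most
$$\sum_{k=0}^{j}13h(4\theta)^k\cdot2(K_{\ell-1}+4)\rho^{j+1-k}\le208h^2(K_{\ell-1}+4)\rho^j.$$
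Thus we can take $K_L\le(C/\gamma^2)^L$. Set $j=\lceil\log(1/\varepsilon)\rceil$ and apply Lemma 1(b).

If $f$ is a ReLU network, its normalized activation functions are $\pm t$ in the first layer and $\pm(\operatorname{ReLU}(t+b)-\operatorname{ReLU}(b))$ in later layers. Take $\phi^{(i)}=\phi$. The same estimates hold, and $Z_{o,j}$ is already a ReLU network of the original depth, with $O(1)$ parameters per edge. ∎

### 4.2 The Exponent Is Optimal

A standard two-point argument gives the lower bound.

**Proposition 1.** *Let $\varepsilon\le1/6$ and $d\ge\varepsilon^{-2}$. Let $f(x)=\frac1d\sum_ix_i$, which has path norm 1. There is a probability measure $\mu$ such that every ReLU network $g$ with $\|g-f\|_{L^2(\mu)}\le\varepsilon$ has size greater than $1/(54\varepsilon^2)$.*

*Proof.* Draw $\theta$ uniformly from $\{\pm3\varepsilon\}$, and then draw independent signs $x_i$ of mean $\theta$. Then $\|f-\theta\|_2\le\varepsilon$.

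Suppose $g$ has size at most $1/(54\varepsilon^2)$, so that it reads at most that many coordinates. The Kullback–Leibler divergence between the two laws of one coordinate is $3\varepsilon\ln\frac{1+3\varepsilon}{1-3\varepsilon}\le27\varepsilon^2$. By Pinsker's inequality, the two laws $p_\pm$ of the coordinates read by $g$ have total variation distance at most $1/2$. Therefore
$$\mathbb E(g-\theta)^2\ge9\varepsilon^2\sum\min(p_+,p_-)>4\varepsilon^2,$$
and so $\|g-f\|_2>\varepsilon$. ∎

## 5 COMPRESSING NETWORKS OF ARBITRARY DEPTH

The bound in Theorem 1 is still exponential in $L$. In this section we remove $L$ in two steps. We first reduce the depth to about $1/\varepsilon$. We then evaluate the reduced network with polylogarithmically many Newton steps, each of which is a small KAN.

### 5.1 Most of a Deep KAN Is Linear

Consider an activation function that has slope 1, except on a flat segment of small length $\lambda$. After averaging over windows of length $2\eta$, its slope is at least $1-\lambda/(2\eta)$ everywhere. The averaged function is therefore mostly the identity, with a nonlinear part of weight $O(\lambda/\eta)$. The flat segment also shortens the range of the signal by $\lambda$, and a path has only a bounded amount of range to lose.

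**Lemma 3.** *Let $\phi$ be 1-Lipschitz with $\phi(0)=0$, and let $I$ be a compact interval containing $0$. For $\eta>0$, put*
$$\lambda=|I|-|\phi(I)|,\qquad p=\min\{1,\lambda/(2\eta)\}.$$
*There are a sign $s$ and a 1-Lipschitz function $\chi$ such that $\bar\phi(t)=(1-p)st+p\chi(t)$ satisfies*
$$|\bar\phi(t')-\phi(t)|\le\eta\qquad\text{whenever }t\in I\text{ and }|t'-t|\le\eta.$$

*Proof.* Write $I=[l,r]$. Choose $s$ so that $s\phi$ has a minimizer $a$ and a maximizer $b$ on $I$ with $a\le b$. Then $b-a\ge|I|-\lambda$, so
$$s(\phi(r)-\phi(l))\ge|\phi(I)|-(a-l)-(r-b)\ge|I|-2\lambda.$$
Redefine $\phi$ outside $I$ by continuing it with slope $s$. Now $\int_{\mathbb R}(1-s\phi')\le2\lambda$.

Let $\bar\phi(t)=\mathbb E\,\phi(t+\eta U)$, with $U$ uniform on $[-1,1]$. Then
$$0\le1-s\bar\phi'\le\min\{2,\lambda/\eta\}=2p.$$
If $p>0$, it follows that $\chi(t)=(\bar\phi(t)-(1-p)st)/p$ is 1-Lipschitz. If $p=0$, then $\bar\phi(t)=st$ and we take $\chi=0$.

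Finally, $|\bar\phi(t')-\phi(t)|\le\mathbb E|t'-t+\eta U|$. The right side is convex in $t'-t$ and equals $\eta$ when $t'-t=\pm\eta$. ∎

**Theorem 2.** *Every KAN of path norm at most 1 is uniformly within $\varepsilon$ of a KAN of path norm at most 1 with $\lceil4/\varepsilon\rceil\lceil\log(4/\varepsilon)\rceil$ layers.*

*Proof.* Define intervals by $I_u=[-1,1]$ at the inputs and by the Minkowski sum $I_v=\sum_uP(v,u)\phi_{vu}(I_u)$ elsewhere. Then $Y_v(x)\in I_v$ for all $x$, and in particular $0\in I_v$. Apply Lemma 3 to each $\phi_{vu}$, with $I=I_u$ and $\eta=\varepsilon/2$. We have
$$|I_v|=\sum_uP(v,u)\big(|I_u|-\lambda_{vu}\big),$$
so the expected sum of the $\lambda$'s along a random path from $v$ is $2-|I_v|\le2$.

Mark each edge $vu$ of the path independently with probability $p_{vu}$, and let $N_v$ count the marks. For every starting node, $\mathbb EN_v\le1/\eta$. With $n=\lceil2/\eta\rceil$, Markov's inequality gives $\Pr[N_v\ge n]\le1/2$. Restarting the path after every $n$-th mark gives
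$$\Pr[N_v\ge nj]\le2^{-j}.\tag{1}$$

Let $\bar Y_v$ be the node values after every $\phi$ is replaced by $\bar\phi$. By Lemma 3 and induction, $|\bar Y_v-Y_v|\le\eta$. In particular, $|\bar Y_v|\le2$.

We now cut off paths with many marks. Set $T_{v,0}=0$ for all $v$. For $k\ge1$, set $T_{i,k}=x_i$ at the inputs, and elsewhere set
$$T_{v,k}=\sum_uP(v,u)\Big[(1-p_{vu})s_{vu}T_{u,k}+p_{vu}\chi_{vu}(T_{u,k-1})\Big].\tag{2}$$
Induction on the layer of $v$ gives $|T_{v,k}-\bar Y_v|\le2\Pr[N_v\ge k]$. For $K=n\lceil\log(4/\varepsilon)\rceil$, inequality (1) then gives $|T_{o,K}-Y_o|\le\varepsilon$.

It remains to merge the linear parts. Substitute (2) repeatedly into its own terms $T_{u,k}$. The process ends at the inputs, and expresses $T_{v,k}$ as a convex combination of terms $\pm x_i$ and $\pm\chi(T_{u,k-1})$. Hence $(T_{v,k})_v$ is obtained by one KAN layer from $(T_{u,k-1})_u$, or from $x$ when $k=1$. At every node the incoming Lipschitz constants sum to at most 1. So $T_{o,K}$ is a KAN with $K$ layers and path norm at most 1. ∎

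Theorems 1 and 2 already give a depth-independent size bound, but it is exponential in $1/\varepsilon$. The rest of this section makes it quasi-polynomial.

### 5.2 Smoothing Errors Barely Accumulate

We now use a different smoothing. Let $U$ have the Laplace density $\frac12e^{-|u|}$, and put $\phi^\sigma(t)=\mathbb E\,\phi(t+\sigma U)$. The next lemma shows that $\phi^\sigma$ can bend only to the extent that it contracts.

**Lemma 4.** *Let $\phi$ be 1-Lipschitz and let $\sigma>0$. Put $a=(\phi^\sigma)'$ and $\kappa=1-|a(t)|$. For $|h|\le\sigma$ and $b\ge0$,*
$$|a(t+h)-a(t)|\le2\kappa|h|/\sigma,\tag{3}$$
$$|\phi^\sigma(t+h)-\phi^\sigma(t)-a(t)h|\le\kappa h^2/\sigma,\tag{4}$$
$$|\partial_\sigma\phi^\sigma(t)|\le b\kappa+2e^{-b}.\tag{5}$$

*Proof.* Let $k_\sigma$ be the density of $\sigma U$. The partial derivatives of $\phi^\sigma(t)$ are
$$a(t)=\int\phi'(y)k_\sigma(t-y)\,dy,\qquad \partial_\sigma\phi^\sigma(t)=\int\frac{y-t}{\sigma}\,\phi'(y)k_\sigma(t-y)\,dy.$$
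Both are continuous in $(t,\sigma)$. Choose a sign $s$ with $sa(t)=|a(t)|$, and put $g=1-s\phi'$. Then $0\le g\le2$ and $\mathbb E\,g(t+\sigma U)=\kappa$.

The Laplace density satisfies
$$|k_\sigma(y+h)-k_\sigma(y)|\le(e^{|h|/\sigma}-1)\,k_\sigma(y)\le\frac{2|h|}{\sigma}\,k_\sigma(y).$$
Integrating against $g$ gives (3), and integrating (3) in $h$ gives (4). Since $\mathbb EU=0$,
$$|\partial_\sigma\phi^\sigma(t)|=\big|\mathbb E[U g(t+\sigma U)]\big|\le b\kappa+2\,\mathbb E(|U|-b)_+=b\kappa+2e^{-b}.\qquad∎$$

Fix a normalized KAN with $L$ layers. Let $Y_v^\sigma$ be its node values after every $\phi$ is replaced by $\phi^\sigma$, and let $Y_v^0=Y_v$. Put
$$\Lambda=1+\ln(2L),\qquad B=1+8\Lambda.$$

**Lemma 5.** *For all $v$, $x$ and $\sigma,\sigma'\ge0$, we have $|Y_v^\sigma-Y_v^{\sigma'}|\le\Lambda|\sigma-\sigma'|$. In particular, $|Y_v^\sigma|\le B$ for $\sigma\le8$.*

*Proof.* Take $b=\ln(2L)$. We claim that $|\partial_\sigma Y_v^\sigma|\le b+\ell/L$ for $v$ in layer $\ell$ and $\sigma>0$. This holds at the inputs. By the chain rule and (5), the derivative of $\phi_{vu}^\sigma(Y_u^\sigma)$ in $\sigma$ has absolute value at most
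$$(1-\kappa)\Big(b+\frac{\ell-1}{L}\Big)+b\kappa+\frac1L\le b+\frac{\ell}{L}.$$
Averaging over $u$ proves the claim. Continuity at $\sigma=0$ follows from $|\phi^\sigma-\phi|\le\sigma$. ∎

### 5.3 One Newton Step Is a Small KAN

Fix $0<\sigma\le8$ and a path $v_0,\dots,v_\ell$ from a non-input node to an input. Write $\phi_t=\phi^\sigma_{v_{t-1}v_t}$. Given guesses $z_1,\dots,z_\ell$ for the node values on the path, put
$$a_t=\phi_t'(z_t),\qquad A_t=\prod_{1\le s<t}a_s,\qquad G(z_1,\dots,z_\ell)=\sum_{t=1}^{\ell}A_t\phi_t(z_t)-\sum_{t=1}^{\ell-1}A_{t+1}z_t.$$
Thus $G$ is the composition of the tangent lines to the $\phi_t$, evaluated at $z_\ell$. Its linearization error does not grow with the length of the path.

**Lemma 6.** *Fix $x$ and a guess $z(u)$ for every node $u$, with exact guesses at the inputs. Draw a random path from $v$ and put $z_t=z(v_t)$. Then*
$$G=Y_v^\sigma+\sum_{t=1}^{\ell}\xi_t-\Delta,$$
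*where the $\xi_t$ are martingale differences with $|\xi_t|\le3B$. Moreover, $|\Delta|\le\sigma/25$ whenever $|z_t-Y_{v_t}^\sigma|\le\sigma/5$ for all $t\ge1$.*

*Proof.* Write $y_t=Y_{v_t}^\sigma$ and $\delta_t=\phi_t(y_t)-\phi_t(z_t)-a_t(y_t-z_t)$. Then
$$A_t\phi_t(z_t)-A_{t+1}z_t=A_t\phi_t(y_t)-A_{t+1}y_t-A_t\delta_t.$$
Sum over $t<\ell$ and use $z_\ell=y_\ell$. This gives the stated identity, with
$$\xi_t=A_t\big(\phi_t(y_t)-y_{t-1}\big),\qquad \Delta=\sum_{t<\ell}A_t\delta_t.$$

The factor $A_t$ depends only on $v_0,\dots,v_{t-1}$. Given these nodes, $\phi_t(y_t)$ has mean $y_{t-1}$, by the definition of $Y^\sigma$. So the $\xi_t$ are martingale differences. Also $|A_t|\le1$ and $|\phi_t(y_t)|\le B+\sigma$, so $|\xi_t|\le2B+8\le3B$.

If all guesses on the path are within $\sigma/5$, then (4) gives $|\delta_t|\le(1-|a_t|)\sigma/25$. The sum telescopes:
$$|\Delta|\le\frac{\sigma}{25}\sum_{t<\ell}\big(|A_t|-|A_{t+1}|\big)\le\frac{\sigma}{25}.\qquad∎$$

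Let $\operatorname{clip}$ denote coordinatewise projection onto $[-B,B]$.

**Lemma 7.** *Let $0<\beta\le\min\{\sigma,1/2\}$. For each path, some piecewise linear KAN with four layers and size $(L/\beta)^{O(1)}$ is within $\beta$ of $G\circ\operatorname{clip}$ on all of $\mathbb R^\ell$.*

*Proof.* Write $G=\sum_tA_tb_t$, where $b_t=\phi_t(z_t)-a_tz_t$ for $t<\ell$ and $b_\ell=\phi_\ell(z_\ell)$. Each $b_t$ depends only on $z_t$, and $|b_t|\le3B$ after clipping. Let $\tau=\beta/(12BL)$, and define
$$S_t=\sum_{s<t}\ln\max\{|a_s|,\tau\},\qquad W_t=\sum_{s<t}\min\{1,\max\{0,-a_s/\tau\}\},\qquad \tilde A_t=e^{S_t}\cos(\pi W_t).$$
If $|a_s|\ge\tau$ for all $s<t$, then $\tilde A_t=A_t$. Otherwise both have absolute value at most $\tau$. Hence $\sum_t\tilde A_tb_t$ is within $6BL\tau=\beta/2$ of $G$.

By the identity $4pq=(p+q)^2-(p-q)^2$, this sum is a KAN with $O(L^2)$ edges. Its four layers compute:

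1. $S_t$, $W_t$ and $b_t$;
2. $e^{S_t}\pm\cos(\pi W_t)$ and $b_t$;
3. $\tilde A_t\pm b_t$;
4. $\sum_t\tilde A_tb_t$.

Make each activation function constant outside the range of its argument, which is $[-B,B]$ in the first layer. By (3), $a_t$ is a $(2/\beta)$-Lipschitz function of $z_t$. All ranges and Lipschitz constants are therefore at most $(L/\beta)^{O(1)}$.

Since there are only four layers, interpolating all activation functions on a grid of spacing $h$ changes the output by at most $h\,(L/\beta)^{O(1)}$. Take $h=(\beta/L)^C$, with $C$ large enough that this change is at most $\beta/2$. ∎

### 5.4 A Size Bound Without the Depth

**Proposition 2.** *A KAN with $L$ layers and path norm at most 1 has a $3\varepsilon$-estimator that is a ReLU network with $O(R)$ layers and size $(L/\varepsilon)^{O(R)}$, where $R=O(\log(2L)\log(L/\varepsilon))$.*

*Proof.* Put $\sigma_r=8\big(1-\frac1{16\Lambda}\big)^r$, and let $R$ be the first index with $\sigma_R\le\varepsilon/(2\Lambda)$. Then $R\le\lceil16\Lambda\ln(16\Lambda/\varepsilon)\rceil$ and $\sigma_R\ge\varepsilon/(4\Lambda)$. Put $\beta=\sigma_R/25$ and $m=\lceil(L/\varepsilon)^c\rceil$, where $c$ is an absolute constant chosen below.

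*Construction.* We define guesses $z^{(r)}(v)$ for $r=0,\dots,R$, each a function of $x$. At an input, every guess is the input itself. At any other node, $z^{(0)}(v)$ is the constant $Y_v^{\sigma_0}(0)$.

In round $r\ge1$, draw $m$ random paths from each non-input node $v$, independently of each other and of earlier rounds. For each path, apply the KAN of Lemma 7, with $\sigma=\sigma_r$, to the guesses $z^{(r-1)}$ on that path. Let $z^{(r)}(v)$ be the mean of the $m$ results. The estimator $Z$ is $z^{(R)}(o)$ projected onto $[-1,1]$.

*Error.* Fix $x$. Call $z^{(r)}(v)$ *good* if it is within $\sigma_r/8$ of $Y_v^{\sigma_r}$. Let $q_r$ be the largest probability, over $v$, that $z^{(r)}(v)$ is not good. The smoothed activation functions are 1-Lipschitz, so
$$|Y_v^{\sigma_0}(x)-Y_v^{\sigma_0}(0)|\le1=\sigma_0/8.$$
Hence $q_0=0$.

By Lemma 5, a good guess from round $r-1$ satisfies
$$|z^{(r-1)}(u)-Y_u^{\sigma_r}|\le\frac{\sigma_{r-1}}8+\frac{\sigma_{r-1}}{16}\le\frac{\sigma_r}5,$$
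and clipping preserves this inequality. The paths of round $r$ are independent of the earlier guesses. So, except with probability $mLq_{r-1}$, all guesses read by $z^{(r)}(v)$ are good.

Now condition on the earlier rounds, and apply Lemma 6 to the clipped guesses. Its martingale property holds whether or not they are good. By the Azuma–Hoeffding inequality, the mean of the $m$ martingale sums exceeds $\beta$ in absolute value with probability at most
$$\delta=2\exp\Big(-\frac{m\beta^2}{18B^2L}\Big).$$
Outside these two events, the errors from linearization, sampling and Lemma 7 total at most
$$\frac{\sigma_r}{25}+2\beta\le\frac{3\sigma_r}{25}<\frac{\sigma_r}8.$$
Therefore $q_r\le mLq_{r-1}+\delta$, and so $q_R\le R(mL)^R\delta$.

The quantities $R$, $B$ and $1/\beta$ are bounded by fixed powers of $L/\varepsilon$ that do not depend on $c$. A large enough $c$ thus gives $q_R\le\varepsilon^2$. If $z^{(R)}(o)$ is good, Lemma 5 gives $|Z-Y_o|\le(\frac18+\Lambda)\sigma_R\le\varepsilon$. Otherwise $|Z-Y_o|\le2$. Hence $\mathbb E|Z-Y_o|^2\le5\varepsilon^2$.

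*Size.* Keep only the guesses on which $z^{(R)}(o)$ depends. There are at most $(mL)^k$ of them in round $R-k$, and the choice does not depend on $x$. Each uses $m$ copies of the KAN from Lemma 7. Carry the inputs that are needed forward along identity edges. The result is a piecewise linear KAN with $4R+1$ layers and size $(L/\varepsilon)^{O(R)}$. Lemma 1(b) converts it into the required ReLU network. ∎

**Theorem 3.** *Every KAN or ReLU network of path norm at most 1, of any depth, width and input dimension, has an $\varepsilon$-estimator that is a ReLU network with*
$$O\big(\log^2(1/\varepsilon)\big)\ \text{layers}\qquad\text{and size}\qquad2^{O(\log^3(1/\varepsilon))}.$$

*Proof.* View the network as a KAN, using Lemma 1(a) if needed. Theorem 2 with accuracy $\varepsilon/2$ reduces it to $L=O(\varepsilon^{-1}\log(1/\varepsilon))$ layers. Apply Proposition 2 with $\varepsilon/6$ in place of $\varepsilon$. ∎

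On the Boolean cube we also obtain uniform approximation. Networks of polynomial path norm can therefore gain at most quasi-polynomially in size from depth beyond $O(\log^2d)$.

**Corollary 1.** *Fix $k\ge1$ and let $d\ge2$. On $\{\pm1\}^d$, every KAN or ReLU network of path norm at most $d^k$ is uniformly within $d^{-k}$ of a ReLU network with $O(k^2\log^2d)$ layers and size $2^{O(k^3\log^3d)}$.*

*Proof.* Normalize the network, take the estimator $Z$ of Theorem 3 with $\varepsilon=d^{-2k}/2$, and project it onto $[-1,1]$. Then $|\mathbb EZ-Y_o|\le\varepsilon$. By Hoeffding's inequality and a union bound, some mean of $O(d/\varepsilon^2)$ realizations is within $\varepsilon$ of $\mathbb EZ$ at all $2^d$ points. ∎

## 6 LEARNING NETWORKS OF ARBITRARY DEPTH

In this section we turn compression into a learning algorithm. A small network reads few inputs, and this bounds the degree of a polynomial approximation.

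**Lemma 8.** *A normalized KAN with $L$ layers is uniformly within $2\varepsilon$ of a polynomial of degree at most*
$$q=\min\big\{C^L\varepsilon^{-3},\ 2^{C\log^3(1/\varepsilon)}\big\},$$
*whose coefficients have absolute sum at most $2^q$.*

*Proof.* Let $N=\lceil\varepsilon^{-2}\rceil$, and replace each input $x_i$ by the mean of $N$ new inputs $y_{i1},\dots,y_{iN}\in\{\pm1\}$. This gives a normalized KAN $\tilde Y$ with $L+1$ layers. By Theorem 1 with $\gamma=1$, or by Theorem 3, it has an $\varepsilon$-estimator $Z$ that reads at most $q$ inputs. Project $Z$ onto $[-1,1]$.

The multilinear expansion of each realization has degree at most $q$. It has at most $2^q$ non-zero coefficients, each of absolute value at most 1. So $\tilde p=\mathbb EZ$ has the stated degree and coefficient bounds, and $|\tilde p-\tilde Y|\le\varepsilon$.

Obtain $p(x)$ by substituting $x_i$ for every $y_{ij}$ in $\tilde p$. This preserves both bounds. By multilinearity, $p(x)=\mathbb E\,\tilde p(y)$ when the $y_{ij}$ are independent signs with means $x_i$.

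Let $\omega$ be the law of the endpoint of a random path from $o$. Induction on the layers gives $|Y_o(x')-Y_o(x)|\le\sum_i\omega_i|x_i'-x_i|$. Hence $|\mathbb E\,\tilde Y(y)-Y_o(x)|\le N^{-1/2}\le\varepsilon$. ∎

Let $\mathcal F(V,L)$ consist of the functions
$$u\mapsto f\big(\langle w_1,u\rangle,\dots,\langle w_n,u\rangle\big)$$
on the Euclidean unit ball of $\mathbb R^d$. Here $n$ is arbitrary, $\|w_i\|_2\le1$, and $f$ is a KAN with at most $L$ layers, path norm at most $V$, and $|f(0)|\le V$. We write $L=\infty$ for unrestricted finite depth. Up to scaling and an output bias, this class contains the usual ReLU networks with $\ell_2$-bounded rows in the first layer and $\ell_1$-bounded rows in later layers.

**Theorem 4.** *Let $\alpha=V/\varepsilon\ge2$ and*
$$Q=\min\big\{C^L\alpha^3,\ 2^{C\log^3\alpha}\big\}.$$
*Consider a loss that is convex and 1-Lipschitz in the prediction, and any distribution of labelled examples with finite risk. There is an algorithm that uses $2^{O(Q)}$ examples and $d\cdot2^{O(Q)}$ arithmetic operations and subgradient evaluations, and whose expected risk is at most*
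$$\inf_{g\in\mathcal F(V,L)}\operatorname{risk}(g)+\varepsilon.$$

*Proof.* Apply Lemmas 2 and 8 with accuracy $1/(4\alpha)$, and let $q\le Q$ be the resulting degree bound, rounded up. Use the feature map $\Psi(u)=(u^{\otimes k})_{k=0}^q$, which has norm at most $\sqrt{q+1}$.

A monomial of degree $k\le q$ in the variables $\langle w_i,u\rangle$ is the inner product of $u^{\otimes k}$ with a tensor of norm at most 1. So every member of $\mathcal F(V,L)$ is uniformly within $\varepsilon/2$ of a function $\langle W,\Psi(u)\rangle$ with $\|W\|\le D:=V(1+2^q)$.

After $T$ examples, averaged stochastic subgradient descent has expected excess risk at most $D\sqrt{(q+1)/T}$ relative to all such $W$ (Shalev-Shwartz and Ben-David, 2014, Theorem 14.8). This is at most $\varepsilon/2$ for some $T=2^{O(Q)}$. The algorithm accesses $\Psi$ only through the kernel $\sum_{k\le q}\langle u,u'\rangle^k$, so it takes $O(T^2(d+q))$ operations. ∎

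Compared with Goel et al. (2017), the exponent of the running time falls from $\alpha^{\Theta(L)}$ to a polynomial in $\alpha$ whenever $L=O(\log\alpha)$, and to a quasi-polynomial in $\alpha$ at every depth.

## 7 CONCLUSION

The path norm alone controls how far a network can be compressed. At every fixed depth, the optimal dimension-free exponent is the same as for one hidden layer. At unrestricted depth, quasi-polynomial size and polylogarithmic depth suffice, and the same bounds yield a learning algorithm whose cost does not depend on the architecture.

The depth-independent results rest on one property of 1-Lipschitz univariate functions: they must contract wherever they bend. Contraction of ranges limits the number of nonlinear steps along a path. Contraction of errors then pays for linearizing the steps that remain.

### 7.1 Limitations and Future Work

At unrestricted depth we do not close the gap between the lower bound $\Omega(\varepsilon^{-2})$ and the upper bound $2^{O(\log^3(1/\varepsilon))}$. We do not know whether polynomial size is always enough. At fixed depth, the optimal logarithmic factors also remain open.

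Theorem 2 preserves the path norm, as does the construction of E and Wojtowytsch (2020). The small networks of Theorems 1 and 3 use cancellations, and their path norm may be larger than that of the original. It would be useful to know whether these size bounds can be attained without increasing the norm.

## References

- F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 2010.
- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 1993.
- A. Barron and J. Klusowski. Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090, 2018.
- A. Barron and J. Klusowski. Complexity, statistical risk, and metric entropy of deep nets using total path variation. arXiv:1902.00800, 2019.
- C. Chen and O. Mangasarian. A class of smoothing functions for nonlinear and mixed complementarity problems. *Computational Optimization and Applications*, 1996.
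- F. Danieli, M. Sarabia, X. Suau, P. Rodríguez and L. Zappella. DeepPCR: Parallelizing sequential operations in neural networks. *NeurIPS*, 2023.
- A. Daniely and E. Granot. On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. *ALT*, 2024.
- W. E, C. Ma, S. Wojtowytsch and L. Wu. Towards a mathematical understanding of neural network-based machine learning: what we know and what we don't. arXiv:2009.10713, 2020.
- W. E and S. Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks. arXiv:2007.15623, 2020.
- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- S. Goel, V. Kanade, A. Klivans and J. Thaler. Reliably learning the ReLU in polynomial time. *COLT*, 2017.
- D. Goldberg and Y. Chen. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.
- N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.
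- A. Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.
- J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos and M. Valko. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*, 2019.
- T. Huster, C.-Y. Chiang and R. Chadha. Limitations of the Lipschitz constant as a defense against adversarial examples. *ECML PKDD Workshops*, 2018.
- Z. Liu et al. KAN: Kolmogorov–Arnold networks. arXiv:2404.19756, 2024.
- D. Murari, T. Furuya and C.-B. Schönlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.
- J. Nakhleh and R. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546, 2026.
- B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.
- N. Schoots, M. J. Villani and N. uit de Bos. Relating piecewise linear Kolmogorov Arnold networks to ReLU networks. *AISTATS*, 2025.
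- S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
- Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.
- B. Zhang, D. Jiang, D. He and L. Wang. Rethinking Lipschitz neural networks and certified robustness: a Boolean function perspective. *NeurIPS*, 2022.
- Y. Zhang, J. Lee and M. Jordan. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. *ICML*, 2016.
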